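\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\im}{\mathrm i}
\newcommand{\Nc}{N_{\mathrm{comp}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}

\title{Labeled Edges Govern the Computational Complexity\\ of Semi-Supervised Regression on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the aggregate-and-readout model of node regression, each response is a nonlinear function of features averaged over a neighborhood. Existing rates assume that a nonconvex least-squares problem can be solved, and they treat the dependence created by the graph as a cost. We show that this dependence is a computational resource. For $d$-dimensional Gaussian features and a multi-index readout, efficient methods are believed to need $d^{k/2}$ independent samples, where $k$ can be arbitrarily large. On a graph, order $d$ labeled edges suffice whatever $k$ is, and a polynomial-time estimator then attains the minimax rate up to logarithms. For single-index readouts that are even, or asymmetric in a nondegenerate way, we find the threshold for efficient recovery as an explicit function of the graph, the filter and the label fraction $\pi$. Spectral algorithms match a low-degree lower bound. On regular graphs of bounded degree, the threshold is $\min\{d/\pi,d^{k/2}\}$ labels in the even case and $\min\{d\pi^{-(k-2)/(k-1)},d^{k/2}\}$ in the asymmetric case. A reduction from noisy sparse parity gives conditional hardness for all algorithms when labeled edges are too few.
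\end{abstract}

\section{Introduction}
A graph neural network (GNN) predicts the response at a node by averaging features over its neighborhood and applying a nonlinear readout \cite{KW}. In semi-supervised node regression it is trained on one graph with $n$ nodes, a fraction $\pi$ of which is labeled. Chen, Donnat, Klopp and Schmidt-Hieber \cite{CDKS} turned this mechanism into a statistical model and proved an oracle inequality for it. Their stochastic error is proportional to $m^2/(n\pi)$, where $m$ is the size of a receptive field. The graph enters as a cost, because overlapping receptive fields make the observations dependent. The bound also contains an optimization error, and they leave open how the graph affects it.

Without a graph, this error is believed to be beyond control in high dimension. The model resembles a multi-index model, as noted in \cite{CDKS}. Suppose that the readout depends on a few directions of a $d$-dimensional Gaussian input. About $d$ independent samples identify these directions, but low-degree and statistical query algorithms need $d^{k/2}$. Here $k$ is the generative exponent of the readout, which can be arbitrarily large even for smooth functions \cite{DPLB,DLB}.

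We show that a graph can remove this barrier, and we determine when it does. The statistical difficulty is set by the number of labeled nodes. The computational difficulty depends on the number of \emph{labeled edges}, that is, pairs of labeled nodes whose receptive fields overlap. On a sparse graph these numbers are of order $n\pi$ and $n\pi^2$. There are three main results.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Minimax estimation in polynomial time} (Theorem~\ref{thm:rate}). With order $d$ labeled edges, an efficient estimator attains the minimax prediction risk up to logarithms. The readout and the filter are unknown, and the generative exponent is unrestricted.
\item \textbf{A formula for the computational threshold} (Theorem~\ref{thm:threshold}). For single-index readouts we identify a computational sample size $\Nc$, built from power sums of the overlaps. Under nondegeneracy conditions, efficient recovery is possible if $\Nc\ge d^{1+\zeta}$, and estimators of polynomially growing degree fail if $\Nc\le d^{1-\zeta}$. The formula covers irregular graphs and unbounded degrees. It shows that the symmetry of the readout changes the exponent, which does not happen for independent samples.
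\item \textbf{Hardness for all algorithms} (Theorem~\ref{thm:parity}). If the labeled overlapping pairs number at most $d^{1-\zeta}$, recovery is at least as hard as learning sparse parities with noise.
\end{enumerate}

Correlated examples are known to help with Boolean juntas \cite{BMOS,CMM}. In those works each example comes with a strongly correlated partner. On a partially labeled graph most labels have no such partner, and the correlations can be weak and of many sizes. Locating the threshold then requires a lower bound for dependent data. We obtain one by conditioning on all features and applying the cumulant method of \cite{SW} to the labels alone. The graph and the sampling noise then enter through a single Gram matrix.

Section~\ref{sec:setting} gives the model, Section~\ref{sec:main} the results and Section~\ref{sec:concl} the conclusion. Related work and all proofs are in the Appendix.

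\textit{Notation}: We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $G$ denotes a standard Gaussian variable or vector, $\phi$ its density, and $\He_l$ the monic Hermite polynomials. For $f\in L^2(\phi)$, $f_l$ is its Hermite component of degree $l$. Constants $c,C>0$ may change from line to line and never depend on $n$, $d$, $\pi$ or the graph. Algorithms use real arithmetic.

\section{Statistical setting}\label{sec:setting}
Consider a graph on $[n]$ with adjacency matrix $A$ and propagation operator $S$. The feature matrix $X\in\R^{n\times d}$ has independent $\cN(0,1)$ entries. Let $P$ be a filter $\sum_{j\ge0}\theta_jS^j$ with its rows rescaled to unit Euclidean norm, and let $Z_i\in\R^d$ be the $i$-th row of $Z=PX$. The responses are
\begin{equation}\label{model}
Y_i=g(U^\top Z_i)+\varepsilon_i,\qquad U\in\R^{d\times r},\quad U^\top U=I_r,
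\end{equation}
with independent $\cN(0,1)$ errors and a bounded readout $g:\R^r\to\R$. We observe the graph, $X$, and $Y_i$ for $i\in\Omega=\{i:\omega_i=1\}$. The $\omega_i$ are independent Bernoulli$(\pi)$ variables, and we put $N=n\pi$. This is the model of \cite{CDKS} with a multi-index readout, Gaussian features of growing dimension, and normalized rows. On a vertex-transitive graph the normalization is a constant factor.

With $f^*_i(X)=g(U^\top Z_i)$ and an independent copy $X'$ of $X$, the prediction error is
\[
\mathcal R(\widehat f,f^*)=\E\Big[\frac1n\sum_{i=1}^n\big(\widehat f_i(X')-f^*_i(X')\big)^2\Big].
\]
The graph enters through the \emph{overlap matrix} $R=PP^\top$. It has unit diagonal, and $\Cov(Z_i,Z_j)=R_{ij}I_d$. The following condition is in force throughout.

\begin{ass}\label{ass}
For a constant $\Lambda\ge2$, we have $\|R\|\le\Lambda$ and $0\le R_{ij}\le1-1/\Lambda$ for all $i\ne j$.
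\end{ass}

It implies $\sum_jR_{ij}^2\le\Lambda$ for all $i$. It holds with $\Lambda=3$ for neighborhood averaging on a long cycle. It also holds on \emph{every} graph if $S$ is the symmetrically normalized adjacency matrix, $\theta_j\ge0$, and $\sum_j\theta_jx^j\in[a,b]\subset(0,\infty)$ on $[-1,1]$. Indeed, the spectrum of $R$ then lies in $[a^2/b^2,b^2/a^2]$. Examples are the residual filter $I+S/2$ and personalized PageRank. No bound on degrees or receptive fields is needed.

We count labeled edges with a cutoff or with weights:
\[
\cE_*=\pi^2\,\#\{i<j:R_{ij}\ge1/\Lambda\},\qquad \cE_p=\pi^2\sum_{i<j:\ R_{ij}>0}R_{ij}^{2p}\quad(p\ge0).
\]
On the cycle, all of these are of order $n\pi^2$.

\section{Efficient estimation and its limits}\label{sec:main}
\subsection{Minimax estimation in polynomial time}
For $i\neq j$ and $\rho=R_{ij}$, define
\[
\check Z_{ij}=\frac{Z_i-\rho Z_j}{1-\rho^2},\qquad
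Q_{ij}=\frac{\check Z_{ij}\check Z_{ji}^\top+\check Z_{ji}\check Z_{ij}^\top}2+\frac{\rho}{1-\rho^2}I_d .
\]
Let $\mathcal M$ be a maximal matching among the pairs with $R_{ij}\ge1/\Lambda$, and set $T_i=\tanh Y_i$. Let $\widehat U_0$ consist of the $r$ leading eigenvectors of
\begin{equation}\label{Mhat}
\widehat M=\frac1{\pi^2|\mathcal M|}\sum_{\{i,j\}\in\mathcal M}\omega_i\omega_jT_iT_jQ_{ij}.
\end{equation}
Every Hermite degree of the transformed readout adds a positive semidefinite term to $\E\widehat M$ (Lemma~\ref{lem:pair}), so no relevant direction can cancel. The span of $U$ is identifiable when $g$ depends on all $r$ directions, that is, when
\[
\lambda(g)=\inf_{|a|=1}\E\Var\big(g(G)\,\big|\,G-\ip{a,G}a\big)>0.
\]

\begin{proposition}\label{prop}
Let $g$ be bounded and measurable with $\lambda(g)>0$. There is $C=C(g,\Lambda)$ such that for all $t>0$, with probability at least $1-2e^{-t}$,
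\[
\|\widehat U_0\widehat U_0^\top-UU^\top\|\le C\sqrt{(d+t)/\cE_*}.
\]
\end{proposition}

The matrix \eqref{Mhat} has a GNN interpretation. Consider a bilinear attention layer that predicts $T_i$ from its labeled partner $j$ by $\ip{W,Q_{ij}}T_j$. The negative gradient of its squared loss at $W=0$ is proportional to $\widehat M$. Thus one gradient step finds the index space, provided that labels are also used as inputs, as in masked label prediction \cite{Shi}.

For $\alpha\ge1$ and $K,\lambda>0$, let $\mathcal C$ be the set of $g:\R^r\to\R$ with $\alpha$-H\"older norm at most $K$ and $\lambda(g)\ge\lambda$. The norm includes the supremum of $g$ and of its derivatives of order less than $\alpha$.

\begin{theorem}\label{thm:rate}
Let $\mathcal P$ be a list of at most $n^K$ filters that satisfy Assumption~\ref{ass}. There are a constant $C=C(r,\alpha,K,\lambda,\Lambda)$ and an estimator $\widehat f$ with the following property. For every $g\in\mathcal C$, every $U$, and every $P\in\mathcal P$ with $\cE_*\ge C(d+\log n)$,
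\[
\mathcal R(\widehat f,f^*)\le C\Big(\frac{d\log n}{n\pi}+(\log n)^{1+r/2}\,(n\pi)^{-\frac{2\alpha}{2\alpha+r}}\Big).
\]
The running time is at most $C|\mathcal P|(nd)^{c}$ for an absolute constant $c$.
\end{theorem}

Both results are proved in Section~\ref{sec:pf1}. The estimator uses two spectral decompositions and one convex quadratic program per filter, so no optimization error remains. Moving $P$ by $1/n$ in Frobenius norm changes the law of the data by $O(1/n)$ in total variation. Hence a fixed number of unknown real filter coefficients is covered by taking a grid for $\mathcal P$.

For a fixed filter, the Kullback--Leibler divergence between two models is $N/2$ times the squared $L^2$ distance of their regression functions, exactly as for $N$ independent samples. The usual Fano bound $(1\wedge d/N)+N^{-2\alpha/(2\alpha+r)}$ therefore applies on every graph, provided $\mathcal C$ has nonempty interior. So the rate is optimal up to logarithms. Labeled edges are needed only to start the algorithm, and all labels contribute to its accuracy.

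\subsection{The computational threshold}
We now allow few labeled edges and weak overlaps. Take $r=1$ and a random weight vector:
\begin{equation}\label{single}
Y_i=g(\ip{w,Z_i})+\varepsilon_i,\qquad w\sim\cN(0,I_d/d).
\end{equation}
Call an order $l\ge1$ \emph{active} if $\E[T(g(G)+\varepsilon)\He_l(G)]\ne0$ for some bounded $T$. The generative exponent $k$ is the smallest active order \cite{DPLB}. There is no polynomial gap for $k\le2$, so we assume $k\ge3$. We call $g$ \emph{skew} if $k+1$ is active too. An even $g$ is never skew. We call $g$ \emph{regular} if $\|g^{(p)}\|_\infty\le K^{p+1}(p!)^K$ for some $K$ and all $p\ge0$. Regular skew readouts exist for every $k\geq3$, and regular even ones for every even $k\geq4$ (Lemma~\ref{lem:exist}).

Define the computational sample size
\begin{equation}\label{Ncomp}
\Nc=\cE_{k-1}+Ns_0^{\,k-2},\qquad
s_0=\begin{cases}d^{-1/2}&\text{if $g$ is even},\\ d^{-1/2}+\cE_k/d&\text{otherwise}.\end{cases}
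\end{equation}
An estimator has \emph{label degree} at most $D$ if it is a sum of terms that each involve at most $D$ responses. Each term may depend arbitrarily on these responses, on $X$, on $\Omega$ and on the model parameters other than $w$. This class contains all polynomials of degree $D$ in the data, and all polynomials of degree $D/2$ in \eqref{Mhat}. Put $\rho_{\max}=\max_{i\ne j}R_{ij}$.

\begin{theorem}\label{thm:threshold}
Fix $\Lambda$, $\zeta\in(0,1/2]$ and a regular $g$ with generative exponent $k\ge3$. Let $d\to\infty$ in \eqref{single}, with $n$, $\pi$ and $P$ varying arbitrarily under Assumption~\ref{ass}.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\Nc\ge d^{1+\zeta}$. Suppose also that $g$ is even, or that $g$ is skew and the overlaps stay at a fixed positive distance from a certain finite set $\mathcal Z=\mathcal Z(g,\Lambda)\subset(0,1)$. Then a polynomial-time algorithm that knows $(g,P,\pi)$ returns a unit vector $\widehat w$ with $|\ip{\widehat w,w}|\to1$ in probability.
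\item Suppose $\Nc\le d^{1-\zeta}$ and $\pi\rho_{\max}\le d^{-\zeta}$. There is $\delta>0$ such that, for large $d$, every estimator $\widehat W$ of label degree at most $d^\delta$ satisfies
\[
\E\|\widehat W-ww^\top\|_F^2\ge1-d^{-\delta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Sections~\ref{sec:pf2a} and~\ref{sec:pf2b}. The zero estimator has error $1+2/d$, so (b) excludes even weak recovery within this class.

The condition on $\pi\rho_{\max}$ only excludes cases in which the strongest overlaps are confined to a small part of the graph, or in which $N<d$. Indeed, if $cn$ pairs have overlap at least $c\rho_{\max}$, then $\cE_{k-1}\gtrsim N(\pi\rho_{\max})^{2k-2}$. For $N\ge d$ the condition then follows, with a smaller $\zeta$, from $\Nc\le d^{1-\zeta}$. This covers all vertex-transitive graphs.

Each part of \eqref{Ncomp} corresponds to an algorithm. If $\cE_{k-1}\gg d$, the labeled edges find $w$ by themselves. If $Nd^{-(k-2)/2}\gg d$, the graph is not needed. For a skew readout there is a third way. The edges supply a vector whose squared correlation with $w$ is about $\cE_k/d$, and the labeled nodes amplify it. In this case edges begin to help as soon as $\cE_k\gg\sqrt d$.

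\begin{corollary}\label{cor}
Let the graph be $\Delta$-regular and $P\propto I+A/(2\Delta)$. Under the conditions on $g$ and $\mathcal Z$ in Theorem~\ref{thm:threshold}(a), put
\[
N^*=\min\Big\{d^{k/2},\ d\,\frac{\Delta^{2k-3}}\pi\Big\}\ \ (g\text{ even}),\qquad
N^*=\min\Big\{d^{k/2},\ d\Big(\frac{\Delta^{2k-1}}\pi\Big)^{\frac{k-2}{k-1}}\Big\}\ \ (g\text{ skew}).
\]
Then the conclusion of (a) holds if $N\ge d^\zeta N^*$, and that of (b) holds if $d\le N\le d^{-\zeta}N^*$.
\end{corollary}

To see this, note that $R$ has bounded row sums, that its off-diagonal entries are at most $C/\Delta$, and that they are at least $c/\Delta$ on edges. Hence $\cE_p\asymp N\pi\Delta^{1-2p}$ for $p\ge1$, and $N^*$ solves $\Nc\asymp d$. For bounded $\Delta$ and constant $\pi$ the gap between statistics and computation disappears. It returns gradually as labels become scarce or as aggregation spreads over more neighbors.

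\subsection{A reduction from noisy sparse parity}
The last result does not restrict the form of the algorithm. In the \emph{$(r,q)$-parity problem} one observes independent samples $(\sigma,y)$, where $\sigma$ is uniform on $\{\pm1\}^{r\times q}$ and $y=\prod_{l\le r}\sigma_{l,j_l}+\cN(0,1)$. The task is to find $j_1,\dots,j_r$. No algorithm with running time $q^{o(r)}$ is known for noisy sparse parity; see \cite{Val} for the version with flipped labels.

\begin{theorem}\label{thm:parity}
Let $g(u)=\prod_{l\le r}\operatorname{sign}(u_l)$, let $U$ be uniformly distributed, and let $2rq\le d$. Suppose an algorithm for \eqref{model} returns $\widehat\Pi$ with $\|\widehat\Pi-UU^\top\|<1/2$ with probability $p$. Then one call to it solves the $(r,q)$-parity problem from $n$ samples with probability at least $p-6rq\,\cE_0/d$. The additional time is $O((nd)^c)$ for an absolute constant $c$.
\end{theorem}

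The proof is in Section~\ref{sec:pf3}. Consider the cycle with $n$ bounded by a fixed power of $d$, and take $q\approx d^{\zeta/2}$. If parity needs time $q^{\Omega(r)}$, then recovery needs time $d^{\Omega(\zeta r)}$ when $n\pi^2\le d^{1-\zeta}$. When $n\pi^2\ge C_rd$, one eigendecomposition suffices by Proposition~\ref{prop}.

\section{Conclusion}\label{sec:concl}
Overlapping receptive fields can make a hard regression problem tractable. Label scarcity costs more computationally than statistically, because an edge is useful only when both of its ends are labeled.

Some questions remain. Our proofs use Gaussian features, normalized rows and nonnegative overlaps. For readouts that are neither even nor skew, they place the threshold only between the two versions of \eqref{Ncomp}. As usual for average-case problems, the lower bounds concern a class of estimators or rest on a hardness assumption. Finally, we do not know whether stochastic gradient descent on a GNN without label inputs reaches the threshold.

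\appendix
\section{Related works}
For independent Gaussian samples, the threshold $d^{k/2}$ is due to Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}. It was extended to multi-index models in \cite{DLB} and to spherically symmetric inputs in \cite{JKMS,LM}. It is the case $R=I$ of \eqref{Ncomp}. Our algorithm for that branch is a bounded version of the partial trace estimator of \cite{DPLB}, and it uses the norm of the input as in \cite{JKMS}. The amplification step combines principal Hessian directions \cite{Li} with the warm-start phenomenon of tensor PCA \cite{MR}.

The closest precedents for the benefit of dependence are the noise sensitivity and random walk models of Bshouty, Mossel, O'Donnell and Servedio \cite{BMOS}, and the work of Cornacchia, Mikulincer and Mossel \cite{CMM}. The latter learn Boolean juntas from a random walk with nearly linear sample size. The mean of \eqref{Mhat} is a smoothed influence matrix, which \cite{DKKTZ} estimate with membership queries. Here the graph supplies it passively.

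Lemma~\ref{lem:sw} adapts the argument of Schramm and Wein \cite{SW} to coordinate degree, a notion studied for testing by Kunisky \cite{Kun}. The main new points are the threshold \eqref{Ncomp}, its lower bound for dependent designs, and the reduction in Theorem~\ref{thm:parity}.

\section{Key supporting lemmas and proofs}
We use nets, Gaussian concentration, and the Hanson--Wright and Davis--Kahan inequalities as in \cite{Ver}. For $e\subset[n]$ put $\omega_e=\prod_{i\in e}\omega_i$.

\begin{lemma}\label{lem:bl}
Let $e$ range over a family of subsets of $[n]$ of size one or two. Let $F_e$ be a real function of $(Z_i,\varepsilon_i,\omega_i)_{i\in e}$, and let $c_e>0$ satisfy $\sum_{e\ni i}c_e\le\Lambda^{-2}$ for all $i$. Then
\begin{equation}\label{var}
\Var\Big(\sum_eF_e\Big)\le\sum_e\Var(F_e)/c_e .
\end{equation}
Suppose that the sets $e$ are disjoint and $F_e=\omega_e\xi_e$, where $\xi_e$ does not involve $\omega$ and has sub-exponential norm at most $C$. Then, with probability at least $1-2e^{-t}$,
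\begin{equation}\label{bern}
\Big|\sum_e(F_e-\E F_e)\Big|\le C\Big(\sqrt{t\textstyle\sum_e\E\omega_e}+t\Big).
\end{equation}
\end{lemma}
\begin{proof}
The Gaussian Brascamp--Lieb inequality \cite{CDP} states the following. If orthogonal projections satisfy $\sum_ec_e\Pi_e\preceq I$ and $F_e$ is a function of $\Pi_eG$, then
\begin{equation}\label{mgf}
\log\E e^{\sum_eF_e}\le\sum_ec_e\log\E e^{F_e/c_e}.
\end{equation}
Let $\Pi_e$ project $\R^n$ onto the span of the rows $P_i$, $i\in e$. Then $\sum_i\Pi_{\{i\}}=P^\top P\preceq\Lambda I$, and $\Pi_{\{i,j\}}\preceq(1-R_{ij})^{-1}(\Pi_{\{i\}}+\Pi_{\{j\}})$. Hence $\sum_ec_e\Pi_e\preceq I$. Let $\Pi_e$ act on each column of $X$, and represent $\varepsilon_i$ and $\omega_i$ by two further Gaussian coordinates. This gives \eqref{mgf} in our setting.

Applying \eqref{mgf} to $xF_e$ and expanding at $x=0$ proves \eqref{var} for bounded $F_e$, and truncation gives the general case. In the disjoint case take $c_e=\Lambda^{-2}$. For $|x|\le c$,
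\[
\log\E e^{x(F_e-\E F_e)}\le\E\omega_e\,\E(e^{x\xi_e}-1-x\xi_e)\le Cx^2\E\omega_e .
\]
Chernoff's bound now gives \eqref{bern}.
\end{proof}

\begin{lemma}\label{lem:pair}
For bounded measurable $f,\tilde f:\R^d\to\R$, $i\ne j$ and $\rho=R_{ij}$,
\begin{align*}
\E[f(Z_i)f(Z_j)Q_{ij}]&=\sum_{l\ge0}\rho^l\,\E[\nabla f_{l+1}(G)\nabla f_{l+1}(G)^\top],\\
\E[\tilde f(Z_i)f(Z_j)\check Z_{ij}]&=\sum_{l\ge0}\rho^l\,\E[f_l(G)\nabla\tilde f_{l+1}(G)].
\end{align*}
\end{lemma}
\begin{proof}
The density $p$ of $(Z_i,Z_j)$ satisfies $\nabla_ip=-\check Z_{ij}\,p$, and the symmetric part of $\nabla_i\nabla_j^\top p$ is $Q_{ij}\,p$. For polynomials, integration by parts turns the left sides into $\E[\nabla f(Z_i)\nabla f(Z_j)^\top]$ and $\E[\nabla\tilde f(Z_i)f(Z_j)]$. Mehler's formula gives the right sides. Both sides are continuous on $L^4(\phi)$, where polynomials are dense.
\end{proof}

Let $\phi_{v,\tau}$ be the $\cN(\mu,\sigma I_d)$ density, continued analytically to $\mu=\im v$ and $\sigma=(1-\im\tau)^{-1}$. We use only the cases $\tau=0$, $|v|\le1$ and $\tau=d^{-1/2}$, $v=0$. For a bounded $T$, put $T_i=T(Y_i)$ and $h=\E_\varepsilon T(g+\varepsilon)$. For $p\in\{1,2\}$ define
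\[
\widehat H_p(v,\tau)=\frac{(-1)^p}N\sum_i\omega_iT_i\frac{\nabla^p\phi_{v,\tau}(Z_i)}{\phi(Z_i)},\qquad H_p(v,\tau)=\E\widehat H_p(v,\tau).
\]
The function $\Psi(\mu,\sigma)=\int h\,d\cN(\mu,\sigma I_r)$ is holomorphic for $\mu\in\mathbb C^r$ and $\operatorname{Re}\sigma>0$. Differentiating in the mean and continuing analytically gives
\begin{equation}\label{Hmean}
H_2(v,0)=U\nabla_\mu^2\Psi(\im U^\top v,1)U^\top,\qquad
H_p(v,\tau)=\partial_\mu^p\Psi\Big(\im\ip{v,w},\frac{|w|^2}{1-\im\tau}\Big)w^{\otimes p},
\end{equation}
in model \eqref{model} and in model \eqref{single} with $w$ fixed, respectively.

\begin{lemma}\label{lem:H}
Let $N\ge3$ and $N\ge d\log N$. With probability at least $1-C/N$, we have $\|\widehat H_2-H_2\|\le C\sqrt{d\log N/N}$ simultaneously for all the above $(v,\tau)$. For fixed $(v,\tau)$ and a real unit vector $a$, $\E|a^\top(\widehat H_1-H_1)|^2\le C/N$.
\end{lemma}
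\begin{proof}
The ratio $\phi_{v,\tau}/\phi$ equals $e^{\im\ip{v,z}+|v|^2/2}$ or $(1-\im\tau)^{d/2}e^{\im\tau|z|^2/2}$, so its modulus is at most $2$. The operator $(-\nabla)^p$ multiplies $\phi_{v,\tau}$ by $(z-\im v)/\sigma$ or by $(z-\im v)(z-\im v)^\top/\sigma^2-I/\sigma$. The summands, tested against unit vectors, are therefore sub-exponential, and \eqref{var} gives the second claim.

For the first, apply \eqref{bern} to real and imaginary parts with $t=Cd\log N$. Take a union bound over a $1/4$-net of test vectors and an $N^{-3}$-net of values of $v$. The Lipschitz constant of $\widehat H_2$ in $v$ has mean at most $Cd^{3/2}$, so it is at most $N^{5/2}$ with probability $1-C/N$. This extends the bound to all $v$.
\end{proof}

In model \eqref{single}, put $u_i=\ip{w,Z_i}$ and $p_u=\phi(\cdot-g(u))$. Let $q$ be the probability density proportional to $\phi(|y|+\|g\|_\infty)$. Then $p_u\ge c_0q$ for some $c_0>0$ and all $u$. The function $\ell(u)=p_u/q-1$ belongs to the space $\mathcal H$ of centered elements of $L^2(q)$. For $B\subset\Omega$, let
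\[
\kappa_B\in\R^{d\times d}\otimes\mathcal H^{\otimes B}
\]
be the joint cumulant of $ww^\top$ and $(\ell(u_i))_{i\in B}$ given $(X,\Omega)$. Here products are tensor products, and $\|\kappa_B\|$ is the Hilbert norm.

\begin{lemma}\label{lem:sw}
Every $\widehat W$ of label degree at most $D$ satisfies
\[
\E\big[\|\widehat W-ww^\top\|_F^2\,\big|\,X,\Omega\big]\ge\E|w|^4-\sum_{B\subset\Omega,\ |B|\le D}c_0^{-|B|}\|\kappa_B\|^2 .
\]
\end{lemma}
\begin{proof}
Condition on $(X,\Omega)$. Let $f$ and $x$ be corresponding entries of $\widehat W$ and $ww^\top$, and let $\kappa^x_B$ be the same entry of $\kappa_B$. We may assume $\E f^2<\infty$. Then $f\in L^2(q^{\otimes\Omega})$, and its Hoeffding decomposition is $f=\sum_{|J|\le D}f_J$ with $f_J\in\mathcal H^{\otimes J}$. Write $\ell_J=\bigotimes_{i\in J}\ell(u_i)$.

Since $\Var_{p_u}\ge c_0\Var_q$, the map $\psi\mapsto(\E_{p_u}\psi,\sqrt{c_0}(\psi-\E_q\psi))$ is a contraction from $L^2(p_u)$ to $\R\oplus\mathcal H$. Given $w$, the labels are independent. Apply the tensor product of these contractions to $f$, and then Jensen's inequality in $w$:
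\[
\E f^2\ge\sum_Bc_0^{|B|}\|m_B\|^2,\qquad m_B=\sum_{J\supset B}\ip{f_J,\E\ell_{J\setminus B}}\in\mathcal H^{\otimes B}.
\]
The moment--cumulant formula reads $\E[x\ell_J]=\sum_{B\subset J}\kappa^x_B\otimes\E\ell_{J\setminus B}$. Hence $\E[xf]=\sum_J\ip{f_J,\E[x\ell_J]}=\sum_{|B|\le D}\ip{\kappa^x_B,m_B}$. Completing the square gives
\[
\E(f-x)^2\ge\E x^2-\sum_{|B|\le D}c_0^{-|B|}\|\kappa_B^x\|^2 .
\]
It remains to sum over the entries.
\end{proof}

The next lemma refines the construction of smooth links in \cite{DPLB}.

\begin{lemma}\label{lem:exist}
For each $k\ge3$ there is a regular skew $g$ with generative exponent $k$. If $k$ is even, there is also a regular even one.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_{k+2}$ be the Gauss--Hermite nodes. Let $(b_0,\dots,b_{k+1})=(1,0,\dots,0,b_k,b_{k+1})$, where $b_k\ne0$ and $b_{k+1}$ are small. The system $\sum_i\varpi_i\He_j(x_i)=b_j$, $0\le j\le k+1$, is invertible, and its solution is positive because the quadrature weights are. By the inverse function theorem, the equations
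\[
\sum_i\int_{x_i-a_i(t)}^{x_i+a_i(t)}\He_j\,\phi=tb_j,\qquad0\le j\le k+1,
\]
have a unique solution near $t=0$. It is analytic and odd in $t$, and $a_i'(0)>0$.

For a small $t_0$, set $g(x_i+a_i(t))=\exp(-1/(t_0^2-t^2))$ when $|t|<t_0$, and $g=0$ elsewhere. Near each node this is a Gevrey bump composed with an analytic map, so $g$ is regular. Its superlevel sets are the unions of intervals above. Hence, for $1\le j\le k+1$, $\E[T(g(G)+\varepsilon)\He_j(G)]$ equals $b_j$ times a factor that is positive for $T=\tanh$. Taking $b_{k+1}\ne0$ makes $g$ skew. If $k$ is even and $b_{k+1}=0$, uniqueness makes $g$ even.
\end{proof}

\section{Proof of main theorems}
\subsection{Proofs of Proposition~\ref{prop} and Theorem~\ref{thm:rate}}\label{sec:pf1}
Here $T=\tanh$, so $h$ is a strictly increasing function of $g$. Since $\lambda(g)>0$, there is no direction $a\ne0$ with $\partial_ah_l=0$ for all $l$.

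\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemma~\ref{lem:pair}, $\E\widehat M=U\overline MU^\top$ with
\[
\overline M\succeq M_h:=\sum_{l\ge0}\Lambda^{-l}\,\E[\nabla h_{l+1}(G)\nabla h_{l+1}(G)^\top]\succ0 .
\]
Each node belongs to at most $\Lambda^3$ pairs with $R_{ij}\ge1/\Lambda$, so $\pi^2|\mathcal M|\ge\cE_*/(2\Lambda^3)$. Put $x=(d+t)/\cE_*$. The claim is trivial if $x>1$. Otherwise, \eqref{bern} and a $1/4$-net give $\|\widehat M-\E\widehat M\|\le C\sqrt x$ with the stated probability. The Davis--Kahan theorem completes the proof.
\end{proof}

The class $\mathcal C$ is compact in $L^2(\phi)$ by the Arzel\`a--Ascoli theorem, and $M_h$ is continuous in $g$. So the constant in Proposition~\ref{prop} is uniform over $\mathcal C$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The estimator will be bounded, so we may assume $N\ge Cd\log n$. It runs Steps (I) and (II) for every filter in $\mathcal P$ and keeps the fit with the smallest training loss.

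\textbf{Step (I): Refining the subspace.} Fix $g\in\mathcal C$ and a unit vector $a$. Suppose that $\nabla^2\Psi(\im\xi,1)a=0$ for all $|\xi|\le1$. Then $\partial_a\Psi(\cdot,1)$ is constant by analyticity, and it vanishes because $\Psi(\cdot,1)$ is bounded on $\R^r$. The derivatives of $\Psi(\cdot,1)$ at zero are the Hermite coefficients of $h$, so $\partial_ah_l=0$ for all $l$. This is impossible. By compactness, there are a finite subset $\Xi$ of the unit ball and $c>0$ with
\[
\max_{\xi\in\Xi}|\nabla^2\Psi(\im O\xi,1)a|\ge c
\]
for all $g\in\mathcal C$, all unit $a$, and all $O$ within distance $c$ of an orthogonal matrix.

Let $\widehat U$ consist of the $r$ leading left singular vectors of the matrix that concatenates the real and imaginary parts of $\widehat H_2(\widehat U_0\xi,0)$, $\xi\in\Xi$. Consider the true filter. By Proposition~\ref{prop} with $t=\log n$, the display applies to $O=U^\top\widehat U_0$. By \eqref{Hmean}, the same concatenation of the matrices $H_2$ has column space $\operatorname{span}U$ and $r$-th singular value at least $c$. Lemma~\ref{lem:H} is uniform in $v$. Therefore, with probability $1-C/N$, some orthogonal $O$ satisfies
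\begin{equation}\label{Uhat}
\|U-\widehat UO^\top\|_F^2\le Cd\log n/N .
\end{equation}

\textbf{Step (II): Fitting the readout.} Put $b=N^{-1/(2\alpha+r)}$ and $L=\sqrt{2\log N}$. Let $\mathcal S$ consist of the combinations of tensor-product B-splines of order $\lceil\alpha\rceil+1$ on the grid $b\mathbb Z^r$ whose coefficients
\begin{itemize}
\item vanish outside $[-C_0L,C_0L]^r$ and are bounded by $C_0$, and
\item differ by at most $C_0b$ at adjacent grid points.
\end{itemize}
This is a polytope of dimension $J\le C(L/b)^r$, and its members are uniformly bounded and Lipschitz. Multiply $g(O\,\cdot)$ by a smooth cutoff and apply a quasi-interpolant whose coefficients are fixed local combinations of function values \cite[Chapter III]{BHR}. For large $C_0$, this gives $\varphi_O\in\mathcal S$ within $Cb^\alpha$ of $g(O\,\cdot)$ on $[-L,L]^r$.

The estimator minimizes $N^{-1}\sum_{i\in\Omega}(Y_i-\varphi(\widehat U^\top Z_i))^2$ over $\varphi\in\mathcal S$, to accuracy $1/N$. This is a convex quadratic program.

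\textbf{Step (III): Bounding the risk.} Consider all functions $f_i(X)=\varphi(U'^\top(P'X)_i)$ with $\varphi\in\mathcal S$, $U'^\top U'=I_r$ and $P'\in\mathcal P$. For a fixed $f$, put
\[
e_n(f)^2=\frac1n\sum_i(f_i-f_i^*)^2(X),\quad e(f)^2=\E e_n(f)^2,\quad
\mathcal L(f)=\frac1N\sum_i\omega_i\big[(Y_i-f_i(X))^2-\varepsilon_i^2\big].
\]
Let $t\ge1$. Given $X$, the summands of $\mathcal L$ are independent, and Bernstein's inequality gives $|\mathcal L-e_n^2|\le e_n^2/2+Ct/N$. Since $\|P\|^2,\|P'\|^2\le\Lambda$, the map $X\mapsto e_n$ is $C/\sqrt n$-Lipschitz, so $|e_n-e|\le C\sqrt{t/n}$. Both bounds hold with probability $1-4e^{-t}$, and then
\begin{equation}\label{iso}
e(f)^2/4-Ct/N\le\mathcal L(f)\le3e(f)^2+Ct/N .
\end{equation}
For each $P'$, the Lipschitz constant of $\mathcal L$ in $U'$ and the spline coefficients has mean at most $C\sqrt d$. All these constants are thus at most $Cn^{K+2}$ with probability $1-1/n$. A union bound over a parameter net of mesh $n^{-K-3}$ makes \eqref{iso} uniform in $f$, with $t=C(d+J)\log n$ and probability $1-C/n$.

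Let $f^\circ$ be given by $(\varphi_O,\widehat U,P)$. By \eqref{Uhat} and the Gaussian tail bound, $e(f^\circ)^2\le C(b^{2\alpha}+d\log n/N)$. Since $\mathcal L(\widehat f)\le\mathcal L(f^\circ)+1/N$, inequality \eqref{iso} gives
\[
e(\widehat f)^2\le C\big(b^{2\alpha}+(d+J)\log n/N\big).
\]
The exceptional events add at most $C/N$ to the risk.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}\label{sec:pf2a}
Put $\eta=d^{-1/2}\log d$, $\gamma=\zeta/(2k)$ and $\vartheta=|w|^2-1$. We condition on $w$ and assume $|\vartheta|\le\sqrt{\log d/d}=o(\eta)$, which has probability tending to one.

Choose a bounded $T$ that witnesses the active order $k$, centered so that $\E h(G)=0$. Put $a_l(\vartheta)=\partial_\mu^l\Psi(0,1+\vartheta)$. Then $a_l(0)=0$ for $l<k$, and $a_k(0)\ne0$. The heat equation gives $a_l'=a_{l+2}/2$, so
\begin{equation}\label{al}
a_l(\vartheta)=O\big(|\vartheta|^{\lceil(k-l)/2\rceil}\big),\qquad l\le k.
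\end{equation}
If $k-l$ is even, this order of vanishing is exact. The degree-$l$ component of $h(\ip{w,\cdot})$ is $a_l(\vartheta)|w|^l\He_l(\ip{w,\cdot}/|w|)/l!$.

\textbf{Step (I): Amplifying a weak estimate.} Let $v$ be a unit vector, possibly depending on the data. Put $\mu=\ip{v,w}$ and fix a small $c_1>0$. Form the $(k-2)$-th finite difference of $t\mapsto\widehat H_2(c_1tv,0)$ on $t=0,\dots,k-2$. By \eqref{Hmean}, the same difference of $H_2$ equals
\[
(\im c_1\mu)^{k-2}\,ww^\top\int_{[0,1]^{k-2}}\partial_\mu^k\Psi\big(\im c_1\mu\textstyle\sum_jt_j,\,|w|^2\big)\,dt .
\]
The integral is within $|a_k(0)|/2$ of $a_k(0)$. Concatenate real and imaginary parts. By Lemma~\ref{lem:H}, the leading left singular vector is consistent for $\pm w$ whenever
\begin{equation}\label{boost}
N\mu^{2k-4}/(d\log N)\to\infty\quad\text{in probability}.
\end{equation}
If we have two candidates for $v$, we concatenate both matrices. Then only one candidate needs to satisfy \eqref{boost}.

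\textbf{Step (II): The case $N\ge d^{k/2+\gamma}$.} Let $p\in\{1,2\}$ have the parity of $k$, and let $\tau=d^{-1/2}$. The number $|w|^2/(1-\im\tau)$ tends to one and has imaginary part at least $\tau/2$. By \eqref{Hmean} and the exact order in \eqref{al}, $H_p(0,\tau)=\beta w^{\otimes p}$ with $|\beta|^2\ge cd^{-(k-p)/2}$.

If $p=2$, Lemma~\ref{lem:H} shows that $\widehat H_2(0,\tau)$ determines $\pm w$ consistently. If $p=1$, the error of $\widehat H_1$ has squared norm $O_\P(d/N)$, and its squared component along $w$ is $O_\P(1/N)$. Also $N|\beta|^2\ge cd^{1/2+\gamma}$. So the normalized real or imaginary part of $\widehat H_1$ has $\mu^2\ge d^{-1/2}$ with probability tending to one, and \eqref{boost} holds.

\textbf{Step (III): The case $N<d^{k/2+\gamma}$ and $\cE_{k-1}\ge d^{1+\gamma}$.} Pairs with $R_{ij}<\eta$ contribute at most $\Lambda N\eta^{2p-2}$ to $\cE_p$. This is $o(d)$ for $p=k-1$ and $o(1)$ for $p=k$. We discard these pairs here and in Step (IV). Each node then has at most $\Lambda/\eta^2$ partners.

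Let $\xi_j$ be a function of $(Z_j,\varepsilon_j)$ with $\E\xi_j^2\le C$ and $|\E\xi_j|\le C\eta$. For any deterministic $x_j$ supported on the partners of one node, \eqref{var} and the Cauchy--Schwarz inequality give
\begin{equation}\label{row}
\E\Big(\sum_jx_j\omega_j\xi_j\Big)^2\le C\pi\sum_jx_j^2 .
\end{equation}
Put $b_{ij}=R_{ij}^{k-1}\mathbf 1\{R_{ij}\ge\eta,\ i\ne j\}$ and $\widetilde M=\sum_{i<j}\omega_i\omega_jb_{ij}T_iT_jQ_{ij}$. All terms of the first series in Lemma~\ref{lem:pair} are nonnegative multiples of $ww^\top$. Keeping $l=k-1$ shows that $\E\widetilde M=\beta ww^\top$ with $\beta\ge c\,\cE_{k-1}$.

Expanding $Q_{ij}$ gives $\widetilde M=Z^\top BZ-\tr(BR)I$. The symmetric matrix $B$ has entries
\[
B_{ij}=\omega_i\omega_jT_iT_jb'_{ij}\quad(i\ne j),\qquad |B_{ii}|\le C\sum_j\omega_i\omega_jb_{ij}R_{ij},
\]
with deterministic $|b'_{ij}|\le Cb_{ij}$. Since $k\ge3$ and $\sum_jR_{ij}^2\le\Lambda$, we have $\|B\|\le C$ and $B_{ii}^2\le C\sum_j\omega_i\omega_jb_{ij}^2$. Hence $\E\|B\|_F^2\le C\cE_{k-1}$.

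Split $Z$ into $z=Zw/|w|$ and its coordinates $Z_\perp$ in $w^\perp$. The columns of $Z_\perp$ are independent $\cN(0,R)$ vectors, independent of $(B,z)$. We bound the three blocks of $\widetilde M-\E\widetilde M$.
\begin{itemize}
\item By Hanson--Wright and a net, $\|Z_\perp^\top BZ_\perp-\tr(BR)I\|=O_\P(\sqrt{d\cE_{k-1}}+d)$.
\item By \eqref{al}, $\E[T_jz_j]=|w|a_1(\vartheta)=O(\eta)$. So \eqref{row} gives $\E|Bz|^2\le C\cE_{k-1}$, and hence $\E|Z_\perp^\top Bz|^2\le Cd\cE_{k-1}$.
\item For the entry along $w$, apply \eqref{var} with $c_{\{i,j\}}=R_{ij}^2/\Lambda^3$. Its variance is at most $C\pi^2\sum b_{ij}^2/R_{ij}^2\le Cd\cE_{k-1}$.
\end{itemize}
Thus $\|\widetilde M-\E\widetilde M\|=o_\P(\beta)$, and the leading eigenvector is consistent.

\textbf{Step (IV): The remaining case.} Now $N<d^{k/2+\gamma}$, $\cE_{k-1}<d^{1+\gamma}$ and $Ns_0^{k-2}\ge d^{1+\zeta}/2$. This forces $s_0\ge d^{-1/2+2\gamma}/2$, so $g$ is skew. Using $\cE_k\le\cE_{k-1}$, we obtain for large $d$
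\begin{equation}\label{caseC}
\cE_k\ge d^{1/2+\gamma},\qquad N(1\wedge\cE_k/d)^{k-2}\ge d^{1+\gamma}.
\end{equation}
Choose a bounded centered $\tilde T$ that witnesses the order $k+1$. Its coefficients $\tilde a_l$ also satisfy \eqref{al}. By Lemma~\ref{lem:pair}, $\E[\tilde T_iT_j\check Z_{ij}]=\Phi(R_{ij},\vartheta)w$, where
\[
\Phi(\rho,\vartheta)=\sum_{l\ge0}\frac{\rho^l(1+\vartheta)^l}{l!}\,\tilde a_{l+1}(\vartheta)a_l(\vartheta).
\]
As a nondegenerate Gaussian integral, $\Phi$ is analytic for $|\rho|<1$ and $\vartheta>-1$. By \eqref{al}, the terms with $l<k$ are $O(|\rho|^l|\vartheta|^{k-l})$. So $\Phi$ vanishes to order $k$ at the origin, and $|\partial_\vartheta\Phi|\le C(\rho+|\vartheta|)^{k-1}$. It follows that $\Phi(\rho,\vartheta)=\Phi(\rho,0)+o(\rho^k)$ uniformly for $\eta\le\rho\le1-1/\Lambda$.

The analytic function $\Phi(\rho,0)/\rho^k$ takes the value $\tilde a_{k+1}(0)a_k(0)/k!\ne0$ at zero. Let $\mathcal Z$ be its finite set of zeros in $[0,1-1/\Lambda]$. By assumption, $|\Phi(R_{ij},0)|\asymp R_{ij}^k$. Now put
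\[
b_{ij}=\Phi(R_{ij},0)\mathbf 1\{R_{ij}\ge\eta\},\qquad \widehat m=\sum_{i\ne j}\omega_i\omega_jb_{ij}\tilde T_iT_j\check Z_{ij}.
\]
Then $\E\widehat m=\beta w$ with $\beta\asymp\cE_k$. As in Step (III), the variance along $w$ is at most $C\pi^2\sum b_{ij}^2/R_{ij}^2\le C\cE_{k-1}=o(\cE_k^2)$. Moreover, $\widehat m=Z^\top x$ with
\[
x_i=\omega_i\sum_{j\ne i}\omega_jb_{ij}\frac{\tilde T_iT_j-R_{ij}T_i\tilde T_j}{1-R_{ij}^2}.
\]
Since $\E T_j$ and $\E\tilde T_j$ are $O(\eta)$, \eqref{row} gives $\E|x|^2\le C\cE_k$. Hence $\E|Z_\perp^\top x|^2\le Cd\cE_k$. For $v=\widehat m/|\widehat m|$ we get $(1\wedge\cE_k/d)/\mu^2=O_\P(1)$. Now \eqref{caseC} implies \eqref{boost}. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}\label{sec:pf2b}
Put $\eta=d^{-1/2}\log d$, $\gamma=\zeta/k$, $\beta=\gamma/(12k)$, $s=d^\gamma s_0$ and $D=d^\delta$. The constants below do not depend on $\delta$. For large $d$, the hypotheses give $N\le d^{k/2}$ and $\eta\le s\le d^{-\gamma}$. They also give
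\begin{equation}\label{three}
\eta^2Ns^{k-2},\quad\eta^2\cE_{k-1},\quad\text{and, if $g$ is not even,}\quad\eta^2\cE_k/s\qquad\text{are at most }d^{-\gamma}\log^2d.
\end{equation}
Given $X$, the vector $(u_i)$ is centered Gaussian with covariance $\widehat R=ZZ^\top/d$. Let $\mathcal G$ be the event that $|\widehat R_{ij}-R_{ij}|\le\eta$ for all $i,j\in\Omega$. Then $\P(\mathcal G^c)\le2(N^2+N)e^{-c\log^2d}\le1/d$. We bound the sum in Lemma~\ref{lem:sw} on $\mathcal G$. The empty set contributes $1/d$. Fix $B$ with $|B|=V\in[1,D]$.

\textbf{Step (I): Cumulants indexed by multigraphs.} The map $z\mapsto\phi(\cdot-z)/q$ is entire with values in $L^2(q)$. By Fa\`a di Bruno's formula and the regularity of $g$, we have $\sup_u\|\ell^{(p)}(u)\|\le C^{p+1}(p!)^C$.

For a multigraph $H$ on $B$, with loops allowed, and a covariance matrix $\Sigma$, define
\[
\kappa(H,\Sigma)=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\bigotimes_{J\in\mathcal Q}\E_{u\sim\cN(0,\Sigma)}\bigotimes_{i\in J}\ell^{(\deg_Hi)}(u_i).
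\]
The sum is over the partitions $\mathcal Q$ of $B$ that cut no edge of $H$. This is the joint cumulant of the products taken over the components of $H$. If $H$ has at most $CV$ edges, then $\|\kappa(H,\Sigma)\|\le(CD)^{CV}$.

The cumulant $\kappa_B$ is obtained from the cumulant of $(\ell(u_i))_{i\in B}$ by replacing one moment $\E\ell_J$ at a time by $\Cov(ww^\top,\ell_J)$. Gaussian integration by parts gives $\Cov(ww^\top,\ell_J)=d^{-2}\sum_{i,j\in J}Z_iZ_j^\top\otimes\E\partial_i\partial_j\ell_J$. This proves the first of the identities
\begin{equation}\label{rules}
\kappa_B=\frac1{d^2}\sum_{(i,j)\in B^2}Z_iZ_j^\top\otimes\kappa(\{ij\},\widehat R_B),\qquad
\frac d{dt}\kappa(H,\Sigma_t)=\frac12\sum_{e\in B^2}\Gamma_e\,\kappa(H+e,\Sigma_t).
\end{equation}
The second is Gaussian interpolation along a segment $\Sigma_t=\Sigma_0+t\Gamma$ of positive semidefinite matrices. We call the edge $ij$ in the first identity the root. On $\mathcal G$ its coefficient has norm at most $2/d\le\eta^2$.

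\textbf{Step (II): Expansion around independent blocks.} Call a pair $i\neq j$ strong if $R_{ij}\ge d^{-\beta}$. The \emph{blocks} are the components of $B$ under strong pairs. Let $\Sigma_0$ agree with $R$ within blocks and vanish between blocks, and let $\Gamma=\widehat R_B-\Sigma_0$. Color $e=ij$ \emph{solid} if $i,j$ lie in different blocks and $R_{ij}>\eta$, and \emph{dashed} otherwise. Then $|\Gamma_e|\le2R_e$ for solid edges and $|\Gamma_e|\le2\eta$ for dashed ones. In both cases $|\Gamma_e|\le2d^{-\beta}$. The root is always dashed.

Let $H$ contain the root. Then $\kappa(H,\Sigma_0)=0$ unless the following three conditions hold.
\begin{enumerate}[label=(\roman*)]
\item $H$ and the strong pairs together connect $B$. Otherwise the arguments of the cumulant split into two independent groups.
\item Every singleton block has degree at least $k$ in $H$. Its degree $p$ is positive by (i) and the presence of the root. Every term contains the factor $\E\ell^{(p)}(G)=\E[\ell(G)\He_p(G)]$, which vanishes if $p$ is not active.
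\item If $g$ is even, every block has even total degree in $H$. Changing the sign of $u$ on one block preserves its law and multiplies each term by $(-1)$ to the power of that degree.
\end{enumerate}
Apply Taylor's theorem in $t$ using \eqref{rules}, with remainder of order $M=\lceil k/\beta\rceil V$. The remainder is at most $(CD)^{CV}d^{-kV}$, and there are at most $(CD)^{CV}$ other terms.

In each nonzero term, choose a spanning tree of strong pairs in every block. Add $k$ parallel solid edges along each tree edge. This reduces $\prod_{\text{solid}}R_e^2$ by a factor of at most $d^{2k\beta V}=d^{\gamma V/6}$. Therefore, on $\mathcal G$,
\begin{equation}\label{kb}
\|\kappa_B\|^2\le(CD)^{CV}\Big(d^{-2kV}+d^{\gamma V/6}\sum_H\eta^{2m(H)+2}\prod_{e\text{ solid}}R_e^2\Big).
\end{equation}
Here $H$ ranges over the connected two-colored multigraphs on $B$ with at most $CV$ edges, minimum degree at least $k$, no solid loop, and $m(H)\ge1$ dashed edges. Call a component under solid edges a \emph{cluster}, and call the dashed half-edges at its vertices its \emph{legs}. Every cluster has at least one leg. If $g$ is even, (iii) lets us require at least two. The right side of \eqref{kb} is deterministic.

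\textbf{Step (III): Factorization over clusters.} Suppose $H$ has $a$ clusters with $l_1,\dots,l_a$ legs, and write $m=m(H)$. Then $\sum_jl_j=2m$, and connectivity gives $m+1\ge a$. Since $\eta\le s$,
\[
\eta^{2m+2}\le\eta^{2a}s^{2(m+1-a)}=s^2\prod_{j\le a}\eta^2s^{l_j-2}.
\]
Now multiply by $\P(B\subset\Omega)=\pi^V$ and sum over $B$. There are at most $(CD)^{CV}$ shapes of $H$ on $[V]$. For each shape, the sum over its placements in $[n]$ is at most $s^2$ times a product of cluster weights. A cluster with $v$ vertices and $l$ legs has weight
\[
\mathcal W=\eta^2s^{l-2}\pi^v\sum_{\text{injective placements}}\ \prod_{e\text{ solid}}R_e^2 .
\]

\textbf{Step (IV): The weight of a cluster.} If $v=1$, then $l\ge k$ and $\mathcal W\le\eta^2Ns^{k-2}$.

Let $v\ge2$, and let the cluster have $p+v-2$ solid edges. Connectivity gives $p\ge1$, and the minimum degree gives
\begin{equation}\label{deg}
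2p+l\ge2k+(k-2)(v-2)\ge2k+v-2 .
\end{equation}
Split the sum according to the solid edge with the largest overlap, which leaves at most $v^2$ cases. Extend that edge to a spanning tree, and bound the overlap of each non-tree edge by the largest one. Sum out the other $v-2$ vertices leaf by leaf, using $\sum_jR_{ij}^2\le\Lambda$. This gives
\[
\mathcal W\le v^2(\pi\Lambda)^{v-2}\,\eta^2\pi^2\sum_{i\ne j}s^{l-2}R_{ij}^{2p}.
\]
If $l\ge2$, then \eqref{deg} yields
\[
s^{l-2}R_{ij}^{2p}\le R_{ij}^2(s\vee R_{ij})^{2p+l-4}\le\big(R_{ij}^{2k-2}+R_{ij}^2s^{k-2}\big)(s\vee\rho_{\max})^{v-2}.
\]
As $\pi(s\vee\rho_{\max})\le d^{-\gamma}$, we get $\mathcal W\le C^vd^{-\gamma(v-2)}\eta^2(\cE_{k-1}+Ns^{k-2})$.

If $l=1$, then $g$ is not even. Inequality \eqref{deg}, together with parity when $v=2$, gives $2p\ge2k+(v-3)_+$. Hence $\mathcal W\le C^vd^{-\gamma(v-3)_+}\eta^2\cE_k/s$.

In all cases, \eqref{three} and $1+(v-3)_+\ge v/3$ imply $\mathcal W\le(C\log^2d)^vd^{-\gamma v/3}$.

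\textbf{Step (V): Summation.} Combining \eqref{kb} with Steps (III) and (IV), for large $d$,
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{B\subset\Omega,\ 1\le|B|\le D}c_0^{-|B|}\|\kappa_B\|^2\Big]
\le\sum_{V\ge1}(CD)^{CV}\big(N^Vd^{-2kV}+s^2d^{-\gamma V/7}\big).
\]
For small $\delta$ the right side is at most $s^2\le d^{-2\gamma}$. Lemma~\ref{lem:sw} then gives $\E\|\widehat W-ww^\top\|_F^2\ge1-2/d-d^{-2\gamma}\ge1-d^{-\delta}$, provided $\delta\le\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:parity}}\label{sec:pf3}
Identify the first $rq$ coordinates of $\R^d$ with $[r]\times[q]$. Let the columns of the unknown frame $U_0$ be the coordinate vectors at $(l,j_l)$. Let $F\in\R^{d\times r}$ have the normalized indicators of the sets $\{l\}\times[q]$ as columns. Whatever the secret is, $F^\top U_0=q^{-1/2}I_r$.

Draw $\Omega$. Let $\Omega_1$ consist of the labeled nodes that have positive overlap with another labeled node. Put $\nu=|\Omega_1|$, so that $\E\nu\le2\cE_0$. In model \eqref{model}, given $U$ and $\Omega$, the pairs $(Z_i,Y_i)$ with $i\in\Omega\setminus\Omega_1$ are independent of each other and of those in $\Omega_1$.

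For each $i\in\Omega\setminus\Omega_1$, take one parity sample. Multiply its signs by independent half-normal variables and append $d-rq$ independent Gaussians. This produces an exact sample $(Z_i,Y_i)$ with frame $U_0$.

For $\Omega_1$, simulate model \eqref{model} with a known frame $\bar U$. This gives propagated features $\bar Z\in\R^{\nu\times d}$ and labels $\bar Y$. Let $\Pi$ be the projection onto the row space of $\bar Z$. Abort if $\nu>d/2$ or $\|\Pi\bar U\|_F^2>1/q$. Rotation invariance gives $\E[\|\Pi\bar U\|_F^2\mid\Omega]\le r\nu/d$. By Markov's inequality, we abort with probability at most $6rq\cE_0/d$.

Otherwise, $\bar Z(I-q\bar U\bar U^\top)\bar Z^\top\succeq0$. Let $J\in\R^{d\times\nu}$ consist of $\nu$ coordinate vectors outside the first $rq$. Give the nodes in $\Omega_1$ the labels $\bar Y$ and the features
\[
Z_{\Omega_1}=\sqrt q\,\bar Z\bar UF^\top+\big(\bar Z(I-q\bar U\bar U^\top)\bar Z^\top\big)^{1/2}J^\top .
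\]
Then $Z_{\Omega_1}U_0=\bar Z\bar U$ and $Z_{\Omega_1}Z_{\Omega_1}^\top=\bar Z\bar Z^\top$. So $(Z_{\Omega_1},U_0)$ and $(\bar Z,\bar U)$ have the same Gram matrix, and they differ by an orthogonal transformation.

Apply one independent Haar matrix $O$ to all the $Z_i$, $i\in\Omega$. Then draw $X$ from its Gaussian conditional law given $(PX)_\Omega=Z_\Omega$, which does not involve the secret. With $U=OU_0$, the tuple $(U,\Omega,X,Y_\Omega)$ has the law of the model, up to a total variation error equal to the probability of aborting. Run the algorithm on it. When it succeeds, the diagonal of $O^\top\widehat\Pi O$ exceeds $1/2$ exactly at the coordinates $(l,j_l)$. \qed

\end{document}
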